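# Which Estimators for Unnormalized Statistical Models Respect Independence?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an error in one part of an unnormalized model can corrupt the estimate of an independent part that is correctly specified. For maximum likelihood it cannot. We answer the question for the estimator family of Pihlaja, Gutmann and Hyvärinen, in the limit of infinite samples and with noise that factorizes like the data. The correct part is always recovered if and only if the derivative of the nonlinearity is a power. For every member, we compute the worst-case factor by which it exaggerates the log-density ratios of a freely modelled part. This factor is infinite for Noise Contrastive Estimation and for all other members with bounded gradient weights. Limiting it to $K$ has an exact price. For correct models and equal amounts of data and noise, the normalized asymptotic variance of Noise Contrastive Estimation is raised, in the worst case, to the power $2K/(2K-1)$, and explicit members attain this exponent. Finally, with a Laplacian ICA model and Gaussian noise, Noise Contrastive Estimation fails to separate certain slightly skewed sources. A power nonlinearity with two extra parameters per source makes separating solutions stationary again.

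## 1 INTRODUCTION

A statistical model is usually more accurate in some respects than in others. It then matters whether an estimator confines the damage to the parts that are wrong. Here we study this question for unnormalized models that are estimated by comparing the data with noise.

The problem is as follows. The observed vector $\mathbf x=(u,v)$ consists of two independent blocks, and the data density, the noise density and the model all factorize:

$$p_d=p_d^u\,p_d^v,\qquad p_n=p_n^u\,p_n^v,\qquad p_m=e^{c}\,p_m^u(u;\varphi_u)\,p_m^v(v;\varphi_v).\tag{1}$$

The parameters $\varphi_u$, $\varphi_v$ and $c$ vary independently. The model of $u$ is correct, meaning that $p_m^u\propto p_d^u$ for some $\varphi_u$. The model of $v$ may be wrong. Do we still recover the distribution of $u$?

With maximum likelihood we do, because the log-likelihood is a sum over the blocks. If the blocks were known, we could also fit them separately. Often they are not known: in Independent Component Analysis (ICA), finding them is the task.

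Pihlaja et al. (2010) introduced a family of estimators indexed by a nonlinearity and compared five of its members. They favoured Noise Contrastive Estimation (NC; Gutmann and Hyvärinen, 2010), whose gradient weights are bounded. Later work strengthened this preference. Riou-Durand and Chopin (2018) showed that NC has smaller asymptotic variance than the Importance Sampling member. Uehara et al. (2018) showed that, with the noise ratio built into the nonlinearity, it has the smallest in the whole family, and they also studied influence functions. Chehab et al. (2023) considered the choice of noise, Ryu et al. (2024) gave finite-sample guarantees, and Matsuda et al. (2021) derived information criteria for misspecified models. To our knowledge, the transfer of errors between independent blocks has not been examined.

Related questions have been studied elsewhere. Gail et al. (1984) determined for which regression models the omission of an independent covariate causes no bias, and Liu et al. (2009) discussed how to shield one module of a Bayesian model from another. The factorization of power integrals over products is the familiar reason why Rényi divergences are additive. The easy half of our Theorem 1 uses the same mechanism.

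We show that the four members which Pihlaja et al. ranked below NC all have a property that NC lacks, and that one number computed from the nonlinearity determines both the extent of the failure and the cost of preventing it. Section 2 characterizes the transfer of errors. Section 3 gives the exact trade-off with asymptotic variance, section 4 treats ICA, and section 5 concludes. All proofs are in the appendix.

## 2 INDEPENDENT PARTS OF A MODEL

We first recall the family and reduce its objective to a problem for one block. We then state which members recover that block, and how far off the others can be.

### 2.1 THE ESTIMATOR FAMILY

A member is a pair of twice continuously differentiable functions $g=(g_1,g_2)$ on $(0,\infty)$ with $g_2'(q)=q\,g_1'(q)>0$. Write $f=\log(p_m/p_n)$. For infinite samples, the objective is

$$J(\theta)=\int p_d\,g_1(e^{f})-\int p_n\,g_2(e^{f}),\tag{2}$$

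where $\theta$ collects all parameters, including $c$. We call a global maximizer of $J$ a *fit*. All densities are positive on a common sample space, which may be discrete. The integrals in (2) are assumed to converge absolutely.

With the *weight* $w(z)=g_2'(e^z)$ and the score $\psi=\nabla_\theta\log p_m$, the estimating equations are

$$\nabla J=\int w(f)\,(p_d-p_m)\,\psi=0.\tag{3}$$

Thus data points enter the gradient with weight $w(f)$ and noise points with weight $e^fw(f)$. Multiplying $w$ by a positive constant does not change the estimator.

We define the *spread* of a member as

$$\rho(g)=\sup_z\kappa(z)-\inf_z\kappa(z),\qquad \kappa=w'/w.\tag{4}$$

The spread is zero exactly for the *power members*, $g_2'(q)\propto q^a$. These include the Polynomial (PO), Importance Sampling (IS), Inverse Importance Sampling (InvIS) and Inverse Polynomial (InvPO) estimators of Pihlaja et al. For NC, $w(z)=1/(1+e^z)$ and the spread is one.

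### 2.2 THE OBJECTIVE SEEN BY ONE BLOCK

In problem (1), fix $\varphi_v$ at any value, for instance the fitted one. Put

$$t(u)=\log\frac{p_d^u}{p_n^u},\qquad y(u)=c+\log\frac{p_m^u}{p_n^u},\qquad z(v)=\log\frac{p_m^v}{p_n^v}.$$

Block $u$ is recovered if $y-t$ is constant. We have $J=\int p_n^u\,L(y(u),t(u))\,du$, where

$$L(y,t)=e^t\,\mathrm E_d\,g_1(e^{y+z})-\mathrm E_n\,g_2(e^{y+z})$$

and the expectations are over $v$. Let

$$D(y)=\mathrm E_d\,w(y+z),\qquad M(y)=\mathrm E_n\,e^{y+z}w(y+z),\qquad \Psi=\log(M/D).$$

We consider only second blocks for which $D$ and $M$ are finite. Then

$$\partial_yL(y,t)=D(y)\big(e^t-e^{\Psi(y)}\big).\tag{5}$$

If the model of $v$ is exact, $\Psi$ is a translation. Otherwise it can bend, and the estimator tries to match $\Psi(y)$, rather than $y$, to the true log-ratio $t$.

### 2.3 PROPERTIES OF THE MEMBERS

We say that a member *respects independence* if $p_m^u\propto p_d^u$ at every fit of every problem of the form (1).

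**Theorem 1.** (Characterization) *A member respects independence if and only if it is a power member. For every other member there is a counterexample on a $2\times3$ table, with log-linear models for both blocks, in which a misspecification of size $\epsilon$ in block $v$ causes a bias of exact order $\epsilon$ in block $u$ as $\epsilon\to0$.*

To measure how large the error can become, we leave the model of $u$ unrestricted. The objective is then maximized pointwise, and the fitted log-ratio is $y(u)=\Phi(t(u))$, where $\Phi(t)$ maximizes $L(\cdot,t)$. We consider all real $t$, as occur when $p_d^u$ and $p_n^u$ are Gaussians with a common variance and different means.

A slope $\Phi'=\beta$ means that contrasts between data and noise are multiplied by $\beta$, as by a change of temperature. The *amplification* $K(g)$ is the smallest $K$ such that, for every second block, a maximizing $\Phi$ exists and is $K$-Lipschitz. It is infinite if there is no such $K$.

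**Theorem 2.** (Exact size of the error) *Let $\rho=\rho(g)$.*

1. *If $\rho<1$, then for every second block the maximizer $\Phi(t)$ exists, is unique, and satisfies*
$$\frac1{1+\rho}\le\Phi'(t)\le\frac1{1-\rho}.$$
*For each such $g$, neither bound can be improved. In particular, $K(g)=1/(1-\rho)$.*
2. *If $\rho\ge1$, then $K(g)=\infty$. More precisely, for every $K$ there is a second block with two states for which no $K$-Lipschitz function $\Phi$ satisfies $\partial_yL(\Phi(t),t)=0$ for all $t$.*

Bounded gradient weights were the reason for regarding NC as stable. They always put a member in the second case.

**Corollary 1.** *If $w(z)$ and $e^zw(z)$ are both bounded, then $\rho(g)\ge1$, and so $K(g)=\infty$.*

Indeed, the first bound requires $\sup\kappa\ge0$ and the second requires $\inf\kappa\le-1$.

## 3 CHOICE OF THE NONLINEARITY

A small spread protects against errors in other blocks, but the smallest variance is obtained with spread one. We now determine the best compromise.

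### 3.1 A PATH OF MEMBERS

For $0\le\rho\le1$, let $\mathrm B_\rho$ be the member with weight

$$w_\rho(z)=e^{-z/2}\operatorname{sech}(z/2)^{\rho},\qquad\text{that is,}\qquad g_2'(q)\propto\frac{q^{(\rho-1)/2}}{(1+q)^{\rho}}.\tag{6}$$

Here $\kappa(z)=-\frac12-\frac\rho2\tanh(z/2)$, so the spread is $\rho$. The objective is concave in $f$, because $w_\rho$ decreases and $e^zw_\rho(z)=w_\rho(-z)$ increases.

These losses are not new: they belong to the Beta family of Buja et al. (2005). The member $\mathrm B_1$ is NC. The member $\mathrm B_0$ is the exponential loss, which Liu et al. (2022) used to improve the optimization landscape and which corresponds to the geometric bridge of Meng and Wong (1996). Table 1 places them among the original five.

| Member | $g_2'(q)$ | Spread | Amplification | Gradient variance (for finite $F$, section 3.2) |
|---|---|---|---|---|
| PO | $q$ | $0$ | $1$ | can be infinite |
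| IS | $1$ | $0$ | $1$ | can be infinite |
| InvIS | $q^{-1}$ | $0$ | $1$ | can be infinite |
| InvPO | $q^{-2}$ | $0$ | $1$ | can be infinite |
| $\mathrm B_0$ | $q^{-1/2}$ | $0$ | $1$ | finite |
| $\mathrm B_\rho$, $0<\rho<1$ | see (6) | $\rho$ | $1/(1-\rho)$ | finite |
| NC | $1/(1+q)$ | $1$ | $\infty$ | finite |

Table 1: Transfer of errors and gradient variance for different members.

The extreme slopes in Theorem 2 are obtained with a second block that has no free parameter. For the members (6), the whole range also occurs in ordinary parametric problems where both blocks are fitted.

**Theorem 3.** (A Gaussian mean) *Let $p_d^u=\mathcal N(\frac12,1)$ and $p_n^u=\mathcal N(-\frac12,1)$, and take the model*

$$p_m(u,v)=p_n(u,v)\exp(c+\varphi_uu+\varphi_vv),$$

*so that the true value is $\varphi_u=1$. Let $0<\rho\le1$ and $1/(1+\rho)<\beta<1/(1-\rho)$, with $1/0=\infty$. Then there are positive $p_d^v,p_n^v$ on four real points such that the unique fit of $\mathrm B_\rho$ has $\varphi_u=\beta$.*

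The fitted mean of $u$ is $\beta-\frac12$. For NC, it can therefore be made any positive number by changing only the data and noise distributions of an independent variable. The true mean remains $\frac12$.

### 3.2 THE PRICE IN VARIANCE

We now take an arbitrary correctly specified model and equal amounts of data and noise. Let $t=\log(p_d/p_n)$, and evaluate $\psi$ at the true parameter. The asymptotic covariance given by Pihlaja et al. (2010, Theorem 3) can be written as

$$\Sigma_g=\mathcal I^{-1}\mathcal A\,\mathcal I^{-1}-2e_ce_c^T,\qquad 
\mathcal I=\int p_d\,w(t)\psi\psi^T,\qquad 
\mathcal A=\int p_d\,(1+e^t)w(t)^2\psi\psi^T.\tag{7}$$

Here $e_c$ is the unit vector for $c$, and we used $\int p_d\,w(t)\psi=\mathcal Ie_c$. The matrix $\mathcal A$ is the sum of the second moments of the data and noise terms of the gradient.

Assume that $F=\frac12\int(p_d+p_n)\psi\psi^T$ is finite and nonsingular. We define the normalized covariance

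$$R_g=\tfrac12F^{1/2}\big(\Sigma_g+2e_ce_c^T\big)F^{1/2}.$$

It is the identity matrix when $p_n=p_d$, so it measures the loss caused by mismatched noise. Let $\lambda_j$ denote the $j$th largest eigenvalue.

**Theorem 4.** (Exact trade-off) *Let $0\le\rho\le1$.*

1. *For every such model and noise, and every $j$,*
$$\lambda_j(R_{\mathrm B_\rho})\le\lambda_j(R_{\mathrm{NC}})^{2/(1+\rho)}.$$
2. *There is a sequence of log-linear problems on six points, with $\lambda_j(R_{\mathrm{NC}})\to\infty$, on which every member $g$ with $\rho(g)\le\rho$ satisfies*
$$\lambda_j(R_g)\ge\tfrac1{36}\,\lambda_j(R_{\mathrm{NC}})^{2/(1+\rho)}\quad\text{for all } j.$$

By Theorem 2, requiring $K(g)\le K$ is the same as requiring $\rho(g)\le1-1/K$. The best variance exponent compatible with amplification at most $K$ is therefore

$$\frac{2K}{2K-1}.$$

Complete protection squares the normalized variance in the worst case, while allowing a factor of two reduces the exponent to $4/3$. The problems in part 2 are the same for all members, so tuning $g$ to the problem does not help. For $\rho=0$ with only $c$ unknown, part 1 also follows from the variance formulas of Meng and Wong (1996).

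**Corollary 2.** *The member $\mathrm B_0$ is the only one that respects independence and has finite $\mathcal A$ whenever $F$ is finite.*

## 4 INDEPENDENT COMPONENT ANALYSIS

We return to the experiment of Pihlaja et al. The data are $\mathbf x=\mathbf A\mathbf s$, with $\mathbf A$ invertible and $n\ge2$ independent sources of zero mean and unit variance. The noise is $\mathcal N(0,\mathbf A\mathbf A^T)$, which factorizes in the unknown source coordinates. The Laplacian model is

$$\log p_m=c+\sum_kG(\mathbf b_k^T\mathbf x),\qquad G(y)=-\sqrt2\,|y|.\tag{8}$$

We call the invertible matrix $\mathbf B$ with rows $\mathbf b_k^T$ *separating* if $\mathbf B\mathbf A$ is a scaled permutation matrix. Likelihood-based ICA is useful largely because suitably scaled separating matrices remain stationary when the source densities are wrong (Cardoso, 1998).

We also consider a model with a shift $m_k$ and a tilt $\tau_k$ for each source:

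$$\log p_m=c+\sum_k\big[G(\mathbf b_k^T\mathbf x-m_k)+\tau_k\,\mathbf b_k^T\mathbf x\big].\tag{9}$$

**Theorem 5.** (Source separation)

1. *Use model (8) and any member with strictly decreasing $g_2'$. For every $\epsilon\in(0,1)$ there are sources as above, with densities within a factor $1\pm\epsilon$ of the Laplacian, for which some non-separating $(\mathbf B,c)$ has a larger objective than every separating one.*
2. *Use model (9) and a power member, with arbitrary source densities. Suppose that a parameter with separating $\mathbf B$ solves the equations (3) for $c$, the shifts, the tilts and the scales of the rows of $\mathbf B$, and that the data and model terms of (3) converge absolutely. Then it solves all the equations (3).*
3. *Part 2 is false for NC, already for $n=2$.*

Part 1 covers NC, InvIS and InvPO, the three members whose consistency the original experiment confirmed for exactly Laplacian sources. The counterexamples are skewed. With symmetric sources, the off-diagonal equations for (8) vanish by parity for every member, so changing the shape parameter of a generalized Gaussian would not reveal this bias.

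Part 2 applies in particular to $\mathrm B_0$. It establishes stationarity only. As in likelihood-based ICA, whether the stationary point is a maximum is a separate stability question, which we do not address.

## 5 CONCLUSIONS

We determined how errors pass between independent parts of an unnormalized model for every member of the family of Pihlaja et al. Only the power members prevent this transfer. For the others, the worst case for a freely modelled block is given by the spread of the nonlinearity. It becomes unbounded at spread one, the smallest value compatible with bounded gradient weights.

The variance optimality of Noise Contrastive Estimation thus comes with a bias that maximum likelihood does not have. The members $\mathrm B_\rho$ limit this bias with the best possible worst-case variance exponent, and they keep the objective concave for log-linear models.

Our statements about bias concern the infinite-sample objective, and those about variance concern the asymptotic covariance. Finite samples and weakly dependent blocks remain to be studied.

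## APPENDIX: PROOFS

### A.1 PROOF OF THEOREM 2

If $\rho<\infty$, then $|\kappa|\le C$ for some $C$, and $w(y+z)\le e^{C|y|}w(z)$. We may therefore differentiate $D$ and $M$ under the integral. This is also allowed for any $\rho$ when $v$ takes finitely many values. We obtain

$$\Psi'(y)=1+\frac{\mathrm E_n\big[e^{y+z}w(y+z)\,\kappa(y+z)\big]}{M(y)}-\frac{\mathrm E_d\big[w(y+z)\,\kappa(y+z)\big]}{D(y)}.\tag{10}$$

Both fractions are averages of $\kappa$, so $|\Psi'-1|\le\rho$. If $\rho<1$, then $\Psi$ is an increasing bijection of $\mathbb R$. By (5), $\partial_yL$ changes sign exactly once, from positive to negative. Hence $\Phi=\Psi^{-1}$, and the bounds follow.

For sharpness, let $v$ have two states, with $p_d^v=(1-\delta,\delta)$, $p_n^v=(\delta,1-\delta)$ and the fixed model $p_m^v=p_n^ve^{z}$, where $z=(z_1,z_2)$. By (10),

$$\Psi'(0)\to1+\kappa(z_2)-\kappa(z_1)\qquad\text{as }\delta\to0.$$

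Since $\kappa$ is continuous, the attainable values of $\Psi'(0)$ are dense in $(1-\rho,1+\rho)$. For $\rho<1$ we have $\Phi'(\Psi(0))=1/\Psi'(0)$, so both bounds are sharp.

For $\rho\ge1$, choose the block so that $0<\Psi'(0)<1/K$. Suppose that $\Phi$ is $K$-Lipschitz and selects stationary points, so that $\Psi(\Phi(t))=t$ for all $t$. Then $\Phi$ is continuous and injective, hence monotone. It cannot have a finite limit at $\pm\infty$, because $\Psi$ is continuous. Thus $\Phi$ is a bijection with inverse $\Psi$. This gives $|\Psi(y)-\Psi(0)|\ge|y|/K$ for all $y$, a contradiction. ∎

### A.2 PROOF OF THEOREM 1

*Sufficiency.* Fix $\varphi_v$ at its fitted value. For $\rho=0$, Theorem 2 gives the unique pointwise maximizer $y=t+\text{const}$. This function belongs to the model, since block $u$ is correct and $c$ is free. Every fit therefore agrees with it almost everywhere.

*Necessity.* If $\kappa$ is not constant, there is $\alpha>0$ such that $Q(y)=w(y+\alpha)/w(y-\alpha)$ is not constant. By continuity, there are $b_1<0<b_2$ with $Q(b_1)\ne Q(b_2)$. Put $b_3=0$.

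Any finite list of numbers that contains both signs is the list of log-ratios of two positive probability vectors. We can thus choose $p^u,p_n^u$ on $\{-1,1\}$ with log-ratio $\alpha u$, and $p^v,p_n^v$ on $\{1,2,3\}$ with log-ratio $b_v$. Let

$$p_m=p^up^v\exp\big(c+\varphi_uu+\varphi_v1_{v=3}\big),\qquad p_d=p^up^v\big(1+\epsilon h(v)\big),$$

where $\sum_vp^vh=0$ and $h(1)\ne h(2)$. Block $u$ is correct, with $\varphi_u=0$.

We first locate the fits. With $t_\epsilon=\log(p_d/p_n)$, the objective falls short of its unconstrained maximum by

$$\sum_{u,v}p_n\int_{t_\epsilon}^{f}w(z)\,(e^z-e^{t_\epsilon})\,dz.\tag{11}$$

Each term is nonnegative and increases as $f$ moves away from $t_\epsilon$. At $\theta=0$, the sum tends to zero with $\epsilon$. Outside any fixed ball around $0$, it is bounded below by a positive constant, uniformly for small $\epsilon$, because the components of $\psi=(1,u,1_{v=3})$ are linearly independent. So fits exist for small $\epsilon$ and tend to $0$.

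At $(\theta,\epsilon)=(0,0)$, the Jacobian of (3) in $\theta$ is $-\sum w\,p^up^v\psi\psi^T$, which is nonsingular. By the implicit function theorem, the fit is unique for small $\epsilon$ and differentiable in $\epsilon$. Its derivative at zero satisfies

$$\sum_{u,v}w(\alpha u+b_v)\,p^up^v\,\big[h(v)-\dot c-\dot\varphi_uu-\dot\varphi_v1_{v=3}\big]\,\psi=0.$$

Suppose that $\dot\varphi_u=0$, so that the bracket is a function $\xi(v)$ of $v$ alone. The third component gives $\xi(3)=0$. The first two then give

$$\sum_{v=1,2}w(\alpha u+b_v)\,p^v(v)\,\xi(v)=0\qquad\text{for } u=\pm1.$$

This system is nonsingular because $Q(b_1)\ne Q(b_2)$. Hence $\xi(1)=\xi(2)=0$, contradicting $h(1)\ne h(2)$. Therefore $\dot\varphi_u\ne0$. ∎

### A.3 PROOF OF THEOREM 3

Write $w=w_\rho$. We take $p_n^v(v)=p_d^v(-v)$, so that the noise is the mirror image of the data. The objective is finite and strictly concave in $(c,\varphi_u,\varphi_v)$. It thus suffices to make $(0,\beta,1)$ stationary.

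Since $e^zw(z)=w(-z)$, the equation for $c$ holds at this point by symmetry. The other two reduce to

$$\mathrm E_d[v\,w(\beta u+v)]=0,\qquad \mathrm E_d[u\,w(\beta u+v)]=0.\tag{12}$$

With expectations over $u\sim\mathcal N(\frac12,1)$, define

$$d(v)=\mathrm E\,w(\beta u+v),\qquad \eta(v)=-\mathrm E\,w'(\beta u+v)/d(v).$$

Gaussian integration by parts gives $\mathrm E[u\,w(\beta u+v)]=d(v)\big(\frac12-\beta\eta(v)\big)$. If $p_d^v\propto\pi/d$ for a probability vector $\pi$, then (12) becomes

$$\sum_v\pi(v)\,v=0,\qquad \sum_v\pi(v)\,\eta(v)=\frac1{2\beta}.\tag{13}$$

The number $\eta(v)$ is an average of $-\kappa(\beta u+v)$ with weights proportional to $w(\beta u+v)/w(v)$. These weights lie between $e^{-\beta|u|}$ and $e^{\beta|u|}$. By dominated convergence, $\eta(v)\to(1\pm\rho)/2$ as $v\to\pm\infty$.

Let $\pi_T$ put mass $T/(T+1)$ at $T$ and mass $1/(T+1)$ at $-T^2$, and let $\check\pi_T$ be its mirror image. Both have mean zero. As $T\to\infty$, their averages of $\eta$ tend to $(1+\rho)/2$ and $(1-\rho)/2$, respectively. By assumption, $1/(2\beta)$ lies strictly between these limits. For large $T$, a mixture of $\pi_T$ and $\check\pi_T$ with positive coefficients therefore satisfies (13). It is positive on the four points $\pm T,\pm T^2$. ∎

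### A.4 PROOFS OF THEOREM 4 AND COROLLARY 2

Put $\mu=(p_d+p_n)/2$, $r=\operatorname{sech}(t/2)$ and $\tilde w=e^{t/2}w(t)$. Then $p_d\,w=\mu r\tilde w$ and $p_d(1+e^t)w^2=2\mu\tilde w^2$. With the notation

$$\langle h\rangle=F^{-1/2}\Big(\int\mu\,h\,\psi\psi^T\Big)F^{-1/2},$$

formula (7) gives

$$R_g=\langle r\tilde w\rangle^{-1}\langle\tilde w^2\rangle\langle r\tilde w\rangle^{-1}.\tag{14}$$

For $\mathrm B_\rho$ we have $\tilde w=r^\rho$. In particular, $R_{\mathrm{NC}}=\langle r^2\rangle^{-1}$.

*Part 1.* The map $h\mapsto\langle h\rangle$ is linear and positive, and $\langle1\rangle=I$. For such a map, the operator Jensen inequality (Davis, 1957; Choi, 1974) states that $\langle h^b\rangle\preceq\langle h\rangle^b$ for bounded $h>0$ and $0\le b\le1$. Apply it with $h=r^{1+\rho}$ and $b=2\rho/(1+\rho)$. Writing $H=\langle r^{1+\rho}\rangle$, we get

$$R_{\mathrm B_\rho}\preceq H^{-1}H^bH^{-1}=H^{-2/(1+\rho)}.$$

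Since $0<r\le1$, we also have $H\succeq\langle r^2\rangle$, and so $H^{-1}\preceq R_{\mathrm{NC}}$. Ordered eigenvalues are monotone in the matrix order, which proves the claim.

*Part 2.* Let $\delta=e^{-(1+\rho)T/2}$, with $T$ so large that $\delta\le\frac12$. Under $\mu$, let $u$ be uniform on $\{-1,1\}$. Let $t$ be independent of $u$ and take the values $-T,0,T$ with probabilities $\frac{1-\delta}2,\delta,\frac{1-\delta}2$. Set

$$p_d=\frac{2\mu}{1+e^{-t}},\qquad p_n=\frac{2\mu}{1+e^{t}},\qquad p_m=p_d\,e^{c+\varphi u}.$$

By symmetry, $p_d$ and $p_n$ are probability vectors. Here $F=I$, and (14) is the identity matrix times $\mathrm E_\mu\tilde w^2/(\mathrm E_\mu r\tilde w)^2$. We identify $R_g$ with this number.

Normalize $\tilde w(0)=1$. If $\rho(g)\le\rho$, then

$$\log\tilde w(T)+\log\tilde w(-T)=\int_0^T\big(\kappa(y)-\kappa(-y)\big)\,dy\ge-\rho T.$$

Hence $m=\max\{\tilde w(T),\tilde w(-T)\}\ge e^{-\rho T/2}$. Using $\operatorname{sech}(T/2)\le2e^{-T/2}$, we find

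$$R_g\ge\frac14\left(\frac{m}{\delta+2me^{-T/2}}\right)^2\ge\frac14\left(\frac{e^{-\rho T/2}}{3\delta}\right)^2=\frac{e^T}{36},$$

where the second inequality holds because the fraction increases with $m$.

On the other hand, $\delta\le\mathrm E_\mu r^2\le\delta+4e^{-T}\le5\delta$. Thus $R_{\mathrm{NC}}\to\infty$ as $T\to\infty$, and $R_{\mathrm{NC}}^{2/(1+\rho)}\le\delta^{-2/(1+\rho)}=e^T$. ∎

*Corollary 2.* By Theorem 1, only $g_2'=q^a$ needs to be considered. With $q=p_d/p_n$, we then have $\mathcal A=\int(p_d+p_n)\,q^{2a+1}\psi\psi^T$. For $a=-\frac12$, this equals $2F$. Otherwise, let $c$ be the only parameter, so that $F=1$. The integral diverges for Laplacian data and Gaussian noise if $a>-\frac12$, and for Gaussian data and Laplacian noise if $a<-\frac12$. ∎

### A.5 PROOF OF THEOREM 5

We work in source coordinates, with $W=\mathbf B\mathbf A$, and absorb the Jacobian into $c$. The noise is then standard Gaussian. Let $p$ be the Laplacian density of unit variance. Its log-ratio to the standard Gaussian is

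$$\ell(s)=\tfrac12\big(|s|-\sqrt2\big)^2+\text{const}.$$

*Part 1.* For $k=1,2$, give source $k$ the density $p(1+\epsilon h_k)$, where $h_k$ is odd, $|h_k|\le1$ and

$$\int_0^\infty s\,p(s)h_k(s)\,ds=0.\tag{15}$$

The other sources have density $p$. All sources then have zero mean and unit variance.

Locally uniformly over invertible $W$ and over $c$, the function $f$ is bounded below, so $w(f)$ is bounded. Moreover, $f$ is Lipschitz in $W$ with constant $O(\|\mathbf s\|)$, and $p_d$ and $p_m$ decay exponentially. Hence $J$ is finite, and dominated convergence justifies (3).

For separating $W$, the function $f$ is even in each coordinate. The objective at such $W$ is therefore the same as for $\epsilon=0$. By (11), with the sum replaced by an integral, it is largest at $W=I$ with the value of $c$ that gives $p_m=\prod_kp(s_k)$. It remains to show that this point is not stationary for $\epsilon>0$.

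The score for $W_{12}$ at this point is $-\sqrt2\operatorname{sgn}(s_1)s_2$. Only the term $\epsilon^2h_1h_2$ in $p_d-p_m$ has the matching parity. Thus

$$\frac{\partial J}{\partial W_{12}}=-4\sqrt2\,\epsilon^2\int_0^\infty\!\!\int_0^\infty (ph_1)(s_1)\,(ph_2)(s_2)\,s_2\,\bar w\big(\ell(s_1)+\ell(s_2)\big)\,ds_1\,ds_2,\tag{16}$$

where $\bar w(y)=\mathrm E\,w\big(y+\sum_{k\ge3}\ell(s_k)\big)$ is continuous and strictly decreasing.

Let $a=\sqrt2-1$, $a'=\sqrt2+1$ and $b=\sqrt2$, so that $\ell(a)=\ell(a')>\ell(b)$. On $(0,\infty)$, take $s\,ph_1$ to be the difference of two narrow bumps of unit mass at $a$ and $a'$. Take $s\,ph_2$ to be the corresponding difference at $b$ and $a'$. Then (15) holds. As the bumps shrink, the double integral in (16) tends to

$$\Big(\frac1a-\frac1{a'}\Big)\Big[\bar w\big(\ell(a)+\ell(b)\big)-\bar w\big(2\ell(a)\big)\Big]>0.$$

Fix sufficiently narrow bumps and rescale them so that $|h_k|\le1$. Then (16) is nonzero. A small change in $W_{12}$ of the appropriate sign raises $J$ above all its separating values.

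*Part 2.* After relabelling the rows, $W$ is diagonal. Since $w(f)$ is proportional to $e^{af}$, both $w(f)p_d$ and $w(f)p_m$ are product measures in $\mathbf s$. The equation for $c$ says that they have the same mass. Normalize them to probability measures.

The equation for $\tau_j$ says that the two measures give $s_j$ the same mean. The equation for $m_i$ says that they give $G'(W_{ii}s_i-m_i)$ the same mean. For $i\ne j$, the score for $W_{ij}$ is

$$\big[G'(W_{ii}s_i-m_i)+\tau_i\big]\,s_j.$$

Under each product measure, its mean is the product of the means of the two factors. These products agree, so the equation for $W_{ij}$ holds. The equations for the $W_{ii}$ hold by assumption.

*Part 3.* Take $n=2$, sources of the form used in part 1, and the same parameter point with $m_k=\tau_k=0$. Let the $h_k$ be smooth, odd and compactly supported away from zero. The equations for $c$ and the scales hold by parity. Also by parity, the equations for $m_k$ and $\tau_k$ are two homogeneous linear conditions on $h_k$ alone. Together with (15), they restrict each $h_k$ to a subspace of codimension at most three.

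If the bilinear form (16) vanished on the product of these subspaces, its rank would be at most six. Take seven narrow bumps at positive points with distinct values $q_i$ of $e^{\ell}$. Up to nonzero row and column factors, the matrix of the form on these bumps tends to

$$\Big[\frac1{1+q_iq_j}\Big]_{i,j=1}^7=\Big[\frac{q_i^{-1}}{q_i^{-1}+q_j}\Big]_{i,j=1}^7.$$

This is a rescaled Cauchy matrix and is nonsingular, so the rank is at least seven. Hence some admissible $h_1,h_2$ satisfy all the equations assumed in part 2 but violate the equation for $W_{12}$. ∎
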